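# Simulated annealing: from finite to general state spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** On a finite state space, Hajek's theorem says exactly which cooling schedules lead simulated annealing to a global minimum. We study the same question on an arbitrary standard Borel space, for the Metropolis algorithm with a fixed reversible proposal and for the random-scan Gibbs sampler. We assume that the chain is ergodic, that the energy is measurable and bounded below, and that the partition function is finite at some temperature. The inverse temperatures $\beta_t$ are nondecreasing and tend to infinity, and the initial law is absolutely continuous.

Under these assumptions alone, the energy converges in probability to its essential infimum whenever $\sum_t e^{-d\beta_t}=\infty$ for every $d$. Thus every schedule with $\beta_t=o(\log t)$ succeeds, however slowly the chain mixes. If the energy takes finitely many values in each bounded interval, we show that Hajek's condition is necessary and sufficient. This covers every irreducible symmetric proposal on a countable space.

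For general energies, we show by example that Hajek's condition is not sufficient. We give a sufficient condition in terms of inequalities on sublevel sets. It determines the critical logarithmic cooling rate for random-walk Metropolis on $\mathbf R^n$, when the energy is continuous and tends to infinity and the proposal density is lower semicontinuous and positive at the origin.

## 1. Introduction.

Simulated annealing (Kirkpatrick, Gelatt and Vecchi, 1983) minimizes an energy $U$ by running a Markov chain whose target at time $t$ is proportional to $e^{-\beta_tU}$, where $\beta_t\to\infty$. On *finite* state spaces it is well understood. Geman and Geman (1984) showed that sufficiently slow logarithmic cooling succeeds. Hajek (1988) showed that the Metropolis version succeeds if and only if $\sum_t e^{-D\beta_t}=\infty$, where $D$ is the depth of the deepest non-global local minimum. Holley and Stroock (1988) explained the constant by bounding spectral gaps in terms of energy barriers, and Ingrassia (1994) gave explicit bounds of this kind for Metropolis and Gibbs chains.

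Rosenthal (1996) carried path bounds from finite to infinite chains. He remarked that he had set out to extend Ingrassia's bounds, and that this seemed impossible, since their constants control the number of states. The obstacle is real: an infinite landscape with no barriers may have no spectral gap at any temperature (Section 6.1).

Accordingly, results on annealing in *infinite* spaces have relied on extra structure. For Markov chains this has meant compactness or uniform mixing (Haario and Saksman, 1991; Bélisle, 1992), or drift and minorization conditions (Andrieu, Breyer and Doucet, 2001; Douc, Moulines and Rosenthal, 2004). More is known for the Langevin diffusion (Holley, Kusuoka and Stroock, 1989; Miclo, 1992; Zitt, 2008). The closest earlier result is that of Fournier and Tardif (2021). They treat the diffusion on $\mathbf R^n$ with logarithmic cooling below the critical rate, for a smooth energy that tends to infinity and has a finite partition function at some temperature. Their argument localizes to a compact set, where gap estimates are available.

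In this paper we show that the conclusions of the finite theory do not depend on gap estimates. Under the standing assumptions in the Summary, we prove three results.

- Every schedule with $\sum_te^{-d\beta_t}=\infty$ for all $d$ succeeds (Theorem 3). No topology, minorization or rate of mixing is assumed. The condition on the schedule cannot be weakened, and the condition on the partition function cannot be dropped.
- If the energy values form a closed discrete set, Hajek's condition is necessary and sufficient, including the critical case (Theorem 8).
- For other energies, a Poincaré-type inequality on sublevel sets gives a sufficient condition (Theorem 10). It identifies the critical rate for random-walk Metropolis on $\mathbf R^n$, under the continuity and growth assumptions above (Corollary 11).

The method is to follow the probability of failure *backwards* in time. Its Dirichlet form, suitably rescaled, is monotone up to an error that telescopes. The form must be small at some late time, so it is small at an earlier fixed time, where only one fixed chain is involved. Monotonicity of the reversing measures has been used for walks in changing environments (Dembo, Huang, Morris and Peres, 2017). The additional point here is the approximate monotonicity of the Dirichlet form.

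Section 2 contains the setting and the monotonicity property. Arbitrary energies are treated in Section 3, discrete energy levels in Section 4, and continuous levels in Section 5. Three examples are given in Section 6.

## 2. Needed facts about Metropolis and Gibbs chains.

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $m$. Let $U:\mathcal X\to[0,\infty)$ be measurable, normalized to have essential infimum $0$. Except in Proposition 5, we assume that

$$Z(\beta)=\int e^{-\beta U}\,dm<\infty\quad\text{for some }\beta. \tag{N}$$

Then every sublevel set of $U$ has finite measure. When $Z(\beta)<\infty$ we write $\pi_\beta=e^{-\beta U}m/Z(\beta)$. The kernel $P_\beta$ is of one of the following two kinds.

**(M)** A Markov kernel $Q$ is given, with $m(dx)Q(x,dy)$ symmetric. From $x$ we propose $y\sim Q(x,\cdot)$, and accept it with probability $e^{-\beta(U(y)-U(x))^+}$.

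**(G)** Measurable maps $\psi_1,\dots,\psi_k$ into standard Borel spaces are given, with probabilities $\alpha_i>0$. We choose $i$ with probability $\alpha_i$, and resample from $\pi_\beta$ conditionally on the value of $\psi_i$. For the usual Gibbs sampler, $\psi_i$ deletes the $i$th coordinate. In this case we use only those $\beta$ with $Z(\beta)<\infty$.

In both cases $P_\beta$ is reversible with respect to $e^{-\beta U}m$. Its Dirichlet form $\mathcal E_\beta(f)=\int f\,(f-P_\beta f)\,e^{-\beta U}dm$ equals, respectively,

$$\frac12\iint (f(x)-f(y))^2e^{-\beta\max(U(x),U(y))}\,m(dx)Q(x,dy)
\qquad\text{or}\qquad
\sum_i\alpha_i\min_g\int (f-g\circ\psi_i)^2e^{-\beta U}dm .$$

Let $\mathcal D_s(f)$ be the same expression with the weight $u\mapsto e^{-\beta u}$ replaced by $u\mapsto\mathbf 1\{u\le s\}$. It is the temperature-free form of the chain restricted to $\{U\le s\}$, so these sets play the part of Rosenthal's enlargements. Both $\mathcal E_\beta$ and $\mathcal D_s$ are bounded nonnegative quadratic forms on the corresponding $L^2$ spaces. Hence they are weakly lower semicontinuous.

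Call disjoint sets $A,B$ *separated* if $P_\beta(x,B)=0$ for $m$-almost every $x\in A$. This relation is symmetric and does not depend on $\beta$. We assume throughout that the chain is *ergodic*: a set separated from its complement is null or has null complement. It follows that $\mathcal E_\beta(f)=0$ only if $f$ is almost everywhere constant.

A *schedule* is a sequence $0<\beta_0\le\beta_1\le\dots$ tending to infinity. The annealing chain moves from $X_t$ to $X_{t+1}$ according to $P_{\beta_t}$. We write $\mu_t$ for the law of $X_t$, and $P_{r,t}=P_{\beta_r}\cdots P_{\beta_{t-1}}$. If $\mu_0\ll m$, then $\mu_t\ll m$ for all $t$. We say that annealing *succeeds* if $U(X_t)\to0$ in probability whenever $\mu_0\ll m$. Equivalently,

$$p(a)=\limsup_{T\to\infty}\mu_T(U\ge a)$$

vanishes for all $a>0$ and all such $\mu_0$. Our hypotheses are unaffected by deleting finitely many terms of the schedule, so our results also apply to runs started at a later time.

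Let $\mathcal F$ be the set of measurable functions from $\mathcal X$ to $[0,1]$, and put

$$\nu_{\beta,a}=e^{-\beta(U-a)}m,\qquad V_a(\beta)=\nu_{\beta,a}(U>a).$$

By (N) and dominated convergence, $V_a(\beta)\downarrow0$ as $\beta\to\infty$.

**Lemma 1.** *Let $f\in\mathcal F$ and $s\ge0$. On the range where $Z(\beta)<\infty$:*

*(a) $\nu_{\beta,s}(f)-V_s(\beta)$ is nondecreasing in $\beta$;*

*(b) $e^{\beta s}\mathcal E_\beta(f)-V_s(\beta)$ is nondecreasing in $\beta$;*

*(c) $\mathcal D_s(f)\le e^{\beta s}\mathcal E_\beta(f)$;*

*(d) if $\mathcal D_s(f)=0$, then $A=\{f>0,\ U\le s\}$ is separated from $\{U\le s\}\setminus A$.*

**Proof.** Let $\beta\le\beta'$, and put

$$w(u)=e^{-\beta(u-s)},\qquad w'(u)=e^{-\beta'(u-s)},\qquad \chi(u)=(w(u)-w'(u))\mathbf 1\{u>s\}.$$

Then $\chi\ge0$, $w\le w'+\chi$, and $\int\chi(U)\,dm=V_s(\beta)-V_s(\beta')$. Since $0\le f\le1$, this gives (a).

For (b) in case (M), use $(f(x)-f(y))^2\le1$ and $\chi(\max(u,v))\le\chi(u)+\chi(v)$. Both marginals of $m(dx)Q(x,dy)$ are $m$, so

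$$e^{\beta s}\mathcal E_\beta(f)\le e^{\beta's}\mathcal E_{\beta'}(f)+\int\chi(U)\,dm .$$

In case (G), take for each $i$ the function $g$ that is optimal at $\beta'$. It is a conditional expectation of $f$, so $(f-g\circ\psi_i)^2\le1$. Using this $g$ at $\beta$ gives the same inequality.

Part (c) holds because $w(u)\ge\mathbf 1\{u\le s\}$. Part (d) is immediate in case (M). In case (G), $f$ agrees almost everywhere on $\{U\le s\}$ with a function of $\psi_i$, for each $i$, and the $i$th update does not change $\psi_i$. ∎

The kernel $P_\beta$ preserves $\mathcal F$ and $\nu_{\beta,a}$. Also $\mathcal E_\beta(P_\beta f)\le\mathcal E_\beta(f)$, because $\lambda^2(1-\lambda)\le1-\lambda$ on $[-1,1]$. Alternating these facts with Lemma 1, we obtain for $f\in\mathcal F$, $r\le t$ and $Z(\beta_r)<\infty$ that

$$\nu_{\beta_r,a}(P_{r,t}f)-V_a(\beta_r)\le\nu_{\beta_t,a}(f)-V_a(\beta_t), \tag{1}$$

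$$e^{\beta_rs}\mathcal E_{\beta_r}(P_{r,t}f)-V_s(\beta_r)\le e^{\beta_ts}\mathcal E_{\beta_t}(f)-V_s(\beta_t). \tag{2}$$

## 3. Arbitrary energies.

The next proposition controls the probability of failure at a late time $T$ through quantities at one earlier temperature.

**Proposition 2.** *Let $0\le a\le s$ and $r<T$, with $Z(\beta_r)<\infty$. Set*

$$M_r=\nu_{\beta_r,a}(U\ge a),\qquad S=\sum_{t=r}^{T-1}e^{-(s-a)\beta_t}.$$

*Then there is $\varphi\in\mathcal F$ such that $P_{r,T}\mathbf 1\{U\ge a\}\le2\varphi$ and*

$$\nu_{\beta_r,a}(\varphi)\le M_r,\qquad e^{\beta_rs}\mathcal E_{\beta_r}(\varphi)\le V_s(\beta_r)+\frac{M_r}{2S}. \tag{3}$$

**Proof.** Put $f_t=P_{t,T}\mathbf 1\{U\ge a\}$ and $N_t(f)=\nu_{\beta_t,a}(f)-V_a(\beta_t)$. Then $N_T(f_T)=m(U=a)$, so (1) gives

$$N_t(f_{t+1})=N_t(f_t)\le m(U=a). \tag{4}$$

Let $\langle\cdot,\cdot\rangle_t$ be the inner product of $L^2(\nu_{\beta_t,a})$, and let

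$$\Delta_t=\langle f_{t+1},(I-P_{\beta_t}^2)f_{t+1}\rangle_t .$$

By reversibility and Lemma 1(a),

$$N_t(f_t^2)=N_t(f_{t+1}^2)-\Delta_t\le N_{t+1}(f_{t+1}^2)-\Delta_t .$$

Summing over $t$, and using $N_r(f_r^2)\ge-V_a(\beta_r)$, we get

$$\sum_{t=r}^{T-1}\Delta_t\le m(U=a)+V_a(\beta_r)=M_r .$$

Now let $h_t=\frac12(f_t+f_{t+1})=\frac12(I+P_{\beta_t})f_{t+1}$. Since $\frac14(1-\lambda)(1+\lambda)^2\le\frac12(1-\lambda^2)$ on $[-1,1]$, we have

$$e^{-(s-a)\beta_t}\cdot e^{\beta_ts}\mathcal E_{\beta_t}(h_t)=\langle h_t,(I-P_{\beta_t})h_t\rangle_t\le\Delta_t/2 .$$

Hence some $t\in\{r,\dots,T-1\}$ satisfies $e^{\beta_ts}\mathcal E_{\beta_t}(h_t)\le M_r/(2S)$.

Take $\varphi=P_{r,t}h_t$ for this $t$. Since $f_t\le2h_t$, we have $f_r\le2\varphi$. The first inequality in (3) follows from (1) and (4), and the second follows from (2). ∎

**Theorem 3.** *Consider an ergodic chain of kind (M) or (G) satisfying (N), and let $L\le\infty$ be the essential supremum of $U$. If*

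$$\sum_te^{-d\beta_t}=\infty\qquad\text{for every }d<L,$$

*then annealing succeeds.*

**Proof.** Fix $\mu_0\ll m$, a level $0<a<L$, and a time $r$ with $Z(\beta_r)<\infty$. For large $T$ we apply Proposition 2, choosing $s$ as follows.

If $L<\infty$, take $s=L$. Then $V_s=0$, and $S\to\infty$ as $T\to\infty$. If $L=\infty$, let $s=s(T)$ tend to infinity so slowly that $S\ge1$. In either case the resulting functions $\varphi_T$ satisfy

$$\mathcal E_{\beta_r}(\varphi_T)\le\int_{U>s}e^{-\beta_rU}dm+\frac{e^{-\beta_rs}M_r}{2S}\longrightarrow0,\qquad \pi_{\beta_r}(\varphi_T)\le\pi_{\beta_r}(U\ge a).$$

Choose a sequence of times along which $\mu_T(U\ge a)\to p(a)$ and $\varphi_T$ converges weakly in $L^2(\pi_{\beta_r})$. The limit has zero Dirichlet form. By ergodicity it is a constant $c$, and $c\le\pi_{\beta_r}(U\ge a)$.

The $\varphi_T$ are uniformly bounded and $\mu_r\ll\pi_{\beta_r}$, so $\mu_r(\varphi_T)\to c$ along the same sequence. Since $\mu_T(U\ge a)\le2\mu_r(\varphi_T)$, we conclude that

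$$p(a)\le2\pi_{\beta_r}(U\ge a).$$

The right side tends to $0$ as $r\to\infty$, because $m(U<a/2)>0$. ∎

**Remarks.**

1. Every schedule with $\beta_t=o(\log t)$ satisfies the hypothesis, whatever the chain. If $0<L<\infty$, so does every schedule with $\beta_t\le L^{-1}\log t+O(1)$.
2. The hypothesis cannot be weakened. If the series converges for some $d<L<\infty$, then by Theorem 8 annealing fails on three states in a row with energies $0$, $L$, $L-d$.
3. No rate of convergence holds in this generality, since $Q$ may be made arbitrarily lazy.

Under an aperiodicity assumption, the same argument controls the whole law of $X_t$.

**Proposition 4.** *Suppose that $\sum_te^{-d\beta_t}=\infty$ for all $d$, and that each $P_\beta$ is nonnegative definite. (The latter is automatic in case (G), and holds in case (M) if $Q(x,\{x\})\ge\frac12$ for all $x$.) Then any two runs with absolutely continuous initial laws satisfy $\|\mu_T-\mu'_T\|_{\rm var}\to0$. If also $m(U=0)>0$, then $\mu_T\to m(\,\cdot\mid U=0)$ in total variation.*

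**Proof.** Fix $r$ with $Z(\beta_r)<\infty$. Repeat the proof of Proposition 2 with $a=0$ and $f_T=\mathbf 1_E$, for any measurable set $E$. Again $\sum_t\Delta_t\le Z(\beta_r)$. Since $\lambda^2(1-\lambda)\le1-\lambda^2$ on $[0,1]$, we may use $f_t$ in place of $h_t$. This gives

$$e^{\beta_rs}\mathcal E_{\beta_r}(P_{r,T}\mathbf 1_E)\le V_s(\beta_r)+Z(\beta_r)/S .$$

As in Theorem 3, for any sets $E_T$, every weak limit point of $P_{r,T}\mathbf 1_{E_T}$ is constant. Hence $\mu_T(E_T)-\mu'_T(E_T)\to0$, which is the first claim.

For the second claim, take $\mu'_r=\pi_{\beta_r}$. By (1), for all $E$ and all $T\ge r$,

$$\mu'_T(E)\le m(E\mid U=0)+\pi_{\beta_r}(U>0).$$

The last term tends to $0$ as $r\to\infty$. ∎

The assumption (N) is also necessary, in the following sense.

**Proposition 5.** *In case (M), suppose that the chain is ergodic, that $m(U<\epsilon)<\infty$ for some $\epsilon>0$, and that $Z(\beta)=\infty$ for all $\beta$. Then annealing fails for some schedule with $\sum_te^{-d\beta_t}=\infty$ for all $d$.*

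**Proof.** Suppose $P_\beta f=\pm f$ in $L^2(e^{-\beta U}m)$. Then $P_\beta|f|\ge|f|$, so $\mathcal E_\beta(|f|)=0$. Thus $|f|$ is constant, and hence zero because the measure is infinite.

By the spectral theorem, $P_\beta^n\to0$ strongly. Therefore $\mu P_\beta^n(U<\epsilon)\to0$ whenever $\mu$ has a square-integrable density. By approximation in total variation, this holds for every $\mu\ll m$.

Now fix $\mu_0\ll m$, and let $\beta_t=j$ on the $j$th of a sequence of consecutive blocks. Make this block of length at least $e^{j^2}$, and long enough that $\mu_t(U<\epsilon)<1/j$ at its end. ∎

## 4. Discrete energy levels.

We now turn to faster schedules, for which barriers matter. Adapting Hajek's term, call a set $A$ of positive measure a *cup with rim $h$* if

- $A\subseteq\{U<h\}$, and $A$ is separated from $\{U<h\}\setminus A$;
- its *floor* $a=\operatorname{ess\,inf}_AU$ is positive.

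The *depth* of the cup is $h-a$.

We need two lemmas. The first is a free-energy argument of the kind used for diffusions by Miclo (1992) and by Fournier and Tardif (2021).

Fix $\beta_*$ with $Z(\beta_*)<\infty$, and a time $r_0$ with $\beta_{r_0}>\beta_*$. Call a run started at time $r_0$ *regular* if $\mu_{r_0}$ has a bounded density supported in a sublevel set of $U$. Every absolutely continuous law is a limit in total variation of such laws. So to prove success, it is enough to consider regular runs. Write $\rho_t=d\mu_t/dm$.

**Lemma 6.** *For a regular run, $p(a)\to0$ as $a\to\infty$. Moreover there is an infinite set $\mathcal T$ of times such that, for every $\kappa>0$, we have $\mu_t(\rho_t>e^{\kappa\beta_t})\to0$ as $t\to\infty$ in $\mathcal T$.*

**Proof.** Let $b_t=\beta_t-\beta_*$, and let $K_t\ge0$ be the relative entropy of $\mu_t$ with respect to $\pi_{\beta_*}$. The $t$th step does not increase relative entropy with respect to $\pi_{\beta_t}$. That is,

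$$K_{t+1}+b_t\mu_{t+1}(U)\le K_t+b_t\mu_t(U).$$

Thus the nonnegative quantities $F_t=\mu_t(U)+K_t/b_t$ satisfy $F_{r_0}<\infty$ and

$$F_{t+1}\le F_t-\frac{K_{t+1}}{b_{t+1}}\Big(\frac{b_{t+1}}{b_t}-1\Big).$$

In particular $\mu_t(U)\le F_{r_0}$, which gives the first claim.

Since $\sum_t(b_{t+1}/b_t-1)\ge\sum_t\log(b_{t+1}/b_t)=\infty$, we must have $K_t/b_t\to0$ along some infinite set $\mathcal T$. Let $\sigma_t=d\mu_t/d\pi_{\beta_*}$. Then $\rho_t\le\sigma_t/Z(\beta_*)$ and $\int(\log\sigma_t)^+d\mu_t\le K_t+1$. The second claim follows from Markov's inequality. ∎

**Lemma 7.** *Let $A$ be a cup with rim $h$. Suppose that $m(A\cap\{U\le a\})>0$ and $\sum_te^{-(h-a)\beta_t}<\infty$ for some $a<h$. If $\mu_0$ is equivalent to $m$, then with positive probability $X_t\in A$ for all large $t$. In particular, annealing fails.*

**Proof.** Let $g_t(x)$ be the probability that the chain, started from $x$ at time $t$, is outside $A$ at some time in $[t,T]$. Write $\nu_t=\nu_{\beta_t,a}$. The function $P_{\beta_t}\mathbf 1_A$ vanishes almost everywhere on $\{U<h\}\setminus A$. So by reversibility,

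$$\nu_t(\mathbf 1_Ag_t)=\nu_t(g_{t+1}P_{\beta_t}\mathbf 1_A)\le\nu_t(\mathbf 1_Ag_{t+1})+\nu_t(U\ge h).$$

For $t\ge r_0$ we have $\nu_t(U\ge h)\le Ce^{-(h-a)\beta_t}$, where $C=\nu_{\beta_{r_0},h}(U\ge h)$. Using Lemma 1(a) and $\mathbf 1_Ag_T=0$, we obtain

$$\nu_r(\mathbf 1_Ag_r)\le V_a(\beta_r)+C\sum_{t\ge r}e^{-(h-a)\beta_t}.$$

This bound is uniform in $T$, and tends to $0$ as $r\to\infty$. On the other hand, $\nu_r(A)\ge m(A\cap\{U\le a\})>0$.

So for large $r$ there is a set of positive measure from which the chain, started at time $r$, stays in $A$ forever with positive probability. Each $P_\beta$ preserves a measure equivalent to $m$, so $\mu_r$ is equivalent to $m$ and charges this set. ∎

**Theorem 8.** *Consider an ergodic chain of kind (M) or (G) satisfying (N). Suppose that $U$ takes only finitely many values in each bounded interval. Then annealing succeeds if and only if*

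$$\sum_te^{-d\beta_t}=\infty\qquad\text{whenever $d$ is the depth of a cup.}$$

**Proof.** We ignore values that $U$ takes only on null sets. The floor of a cup is then attained on a set of positive measure, so necessity follows from Lemma 7.

For sufficiency, Theorem 3 allows us to assume that the series converges for some $d$. Consider a regular run. Fix a value $a>0$ of $U$, and choose $\delta>0$ so that $U$ has no other value in $(a-\delta,a+\delta)$. We shall show that

$$p(a)\le p(a+\delta). \tag{5}$$

Applying (5) to successive values, and using the first claim of Lemma 6, then gives $p\equiv0$ on $(0,\infty)$.

Let $s\ge a$ be the largest value of $U$ for which $\sum_te^{-(s-a)\beta_t}=\infty$. Put $f_{t,T}=P_{t,T}\mathbf 1\{U\ge a\}$ and $M=M_{r_0}$, so that $M_t\le M$ for $t\ge r_0$.

*Step 1. If $\varphi\in\mathcal F$ vanishes on $\{U<a\}$ and $\mathcal D_s(\varphi)=0$, then $\varphi$ vanishes almost everywhere on $\{U=a\}$.*

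By Lemma 1(d), the set $A=\{\varphi>0,\ U\le s\}$ is separated from $\{U\le s\}\setminus A$. If $s$ is the largest value of $U$, then $A$ is null by ergodicity, since it misses $\{U=0\}$.

Otherwise let $h$ be the next value after $s$. If $A$ met $\{U=a\}$ in positive measure, it would be a cup with floor $a$ and rim $h$. Then $\sum_te^{-(h-a)\beta_t}=\infty$ by hypothesis, contradicting the choice of $s$.

*Step 2. We have*

$$\int_{U<a}f_{t,T}\,dm\le2Me^{-\delta\beta_t},\qquad \lim_{t\to\infty}\limsup_{T\to\infty}\int_{U=a}f_{t,T}\,dm=0. \tag{6}$$

The first statement follows from the first inequality in (3). Suppose that the second fails. Then there are $\epsilon>0$ and times $t_j\to\infty$ and $T_j$ such that

$$\int_{U=a}f_{t_j,T_j}\,dm\ge\epsilon,\qquad \sum_{t=t_j}^{T_j-1}e^{-(s-a)\beta_t}\ge j .$$

Let $\varphi_j$ be given by Proposition 2. By (3) and Lemma 1(c),

$$\int_{U<a}\varphi_j\,dm\to0,\qquad \mathcal D_s(\varphi_j)\le V_s(\beta_{t_j})+\frac M{2j}\to0,\qquad \int_{U=a}\varphi_j\,dm\ge\frac\epsilon2 .$$

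A weak limit point of the $\varphi_j$ in $L^2(\{U\le s\},m)$ contradicts Step 1.

*Step 3. Proof of (5).*

Put $C_t=e^{\delta\beta_t/2}$ and $\epsilon_t=\mu_t(\rho_t>C_t)$. Take $r<t<T$ with $r,t\in\mathcal T$, and write $f=f_{t,T}$. Let $\mu'$ be the restriction of $\mu_r$ to $\{U\le a,\ \rho_r\le C_r\}$. Then $\mu'\le\mu_r$ and $\mu'\le C_r\nu_{\beta_r,a}$, and

$$\mu_T(U\ge a)\le\mu_r(U>a)+\epsilon_r+\mu'(P_{r,t}f).$$

We split $f$ into two parts. By $\mu'\le\mu_r$ and (6),

$$\mu'\big(P_{r,t}(f\mathbf 1\{U<a\})\big)\le\mu_t(f\mathbf 1\{U<a\})\le\epsilon_t+2Me^{-\delta\beta_t/2}.$$

By $\mu'\le C_r\nu_{\beta_r,a}$ and (1),

$$\mu'\big(P_{r,t}(f\mathbf 1\{U\ge a\})\big)\le C_r\Big(V_a(\beta_r)+\int_{U=a}f\,dm\Big).$$

Keep $r$ fixed. Let $T\to\infty$, and then let $t\to\infty$ in $\mathcal T$. By (6) and Lemma 6,

$$p(a)\le\mu_r(U\ge a+\delta)+\epsilon_r+C_rV_a(\beta_r).$$

Finally, $V_a(\beta_r)\le e^{-\delta(\beta_r-\beta_{r_0})}V_a(\beta_{r_0})$, so $C_rV_a(\beta_r)\to0$. Letting $r\to\infty$ in $\mathcal T$ proves (5). ∎

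On a countable space, cups can be described by paths. Here a path is a finite sequence of states whose successive transitions have positive probability. For $U(x)>0$, let

$$d(x)=\inf\Big\{\max_iU(x_i)-U(x)\ :\ x_0,\dots,x_k\text{ is a path},\ x_0=x,\ U(x_k)<U(x)\Big\}. \tag{7}$$

**Corollary 9.** *Let $\mathcal X$ be countable and $m$ be counting measure. Consider an irreducible chain of kind (M) or (G), and suppose that $\sum_xe^{-\beta U(x)}<\infty$ for some $\beta$. Then $\mathbf P(U(X_t)=0)\to1$ from every starting state if and only if*

$$\sum_te^{-d(x)\beta_t}=\infty\qquad\text{for every $x$ with }U(x)>0 .$$

**Proof.** Sublevel sets are finite, so Theorem 8 applies. If $x$ lies on the floor of a cup, then $d(x)$ is at least the depth of that cup. Conversely, if $d(x)>0$, the component of $x$ in $\{U<U(x)+d(x)\}$ is a cup of depth $d(x)$. ∎

**Remarks.**

1. Corollary 9 does not assume that the depths or the degrees are bounded. Theorem 8 also allows infinite sublevel sets and uncountable spaces.
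2. For finite $\mathcal X$ in case (M), the corollary is Hajek's theorem for symmetric proposals. Hajek needs only a weaker form of reversibility, which we do not treat.

## 5. Continuous energy levels.

When the energy values can accumulate, cups alone do not decide the matter (Section 6.3). Some uniformity is needed in the way states descend.

Call a level $b>0$ *$d$-escapable* if there are $\epsilon>0$, $\theta\in(0,1]$ and $C<\infty$ such that, for all $\varphi\in\mathcal F$,

$$\int_{U\le b+\epsilon}\varphi^2dm\le C\Big(\int_{U\le b-\epsilon}\varphi^2dm+\mathcal D_{b+d}(\varphi)\Big)^{\theta}. \tag{8}$$

Taking $\varphi=1$ shows that $\epsilon\le b$. For $\theta=1$ this is a Poincaré inequality, of the kind obtained by choosing paths inside $\{U\le b+d\}$. For $\theta<1$ it is a weak Poincaré inequality in the spirit of Röckner and Wang (2001). It involves no temperature, and the size of its constants will not matter.

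**Theorem 10.** *Consider an ergodic chain of kind (M) or (G) satisfying (N).*

*(a) Suppose that for each $b>0$ there are $0<d<d'$ such that $b$ is $d$-escapable and $\sum_te^{-d'\beta_t}=\infty$. Then annealing succeeds.*

*(b) If $\sum_te^{-d\beta_t}<\infty$ for some $d$ smaller than the depth of a cup, then annealing fails.*

**Proof.** Part (b) is Lemma 7 with $a=h-d$.

For (a), consider a regular run and fix $b$, with $d,d',\epsilon,\theta$ as above. Put

$$\eta=\tfrac12\min(\epsilon,d'-d),\qquad a=b-\eta,\qquad s=a+d'.$$

Then $s\ge b+d+\eta$. For $r\ge r_0$, take $T$ so large that $S\ge1$, and let $\varphi$ be given by Proposition 2. By (3) and Lemma 1(c),

$$\int_{U\le b-\epsilon}\varphi^2dm\le C_1e^{-\eta\beta_r},\qquad \mathcal D_{b+d}(\varphi)\le e^{\beta_r(b+d)}\mathcal E_{\beta_r}(\varphi)\le C_1e^{-\eta\beta_r},$$

where $C_1$ does not depend on $r$ or $T$. By (8) and the Cauchy–Schwarz inequality,

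$$\int_{U\le b+\epsilon}\varphi\,dm\le C_2e^{-\theta\eta\beta_r/2}.$$

Take $\kappa=\theta\eta/4$. Splitting $\mu_r$ according to the sizes of $U$ and $\rho_r$ gives

$$\mu_T(U\ge a)\le\mu_r(U>b+\epsilon)+\mu_r(\rho_r>e^{\kappa\beta_r})+2C_2e^{-\kappa\beta_r}.$$

Let $T\to\infty$, and then let $r\to\infty$ in $\mathcal T$. We obtain $p(b-\eta)\le p(b+\epsilon)$.

Since $p$ is nonincreasing, it is constant near $b$. As $b$ was arbitrary, $p$ is constant on $(0,\infty)$. By Lemma 6 the constant is zero. ∎

We apply this to random-walk Metropolis. Let $\mathcal X=\mathbf R^n$ with Lebesgue measure, and let $Q(x,dy)=q(y-x)\,dy$. We assume that the density $q$ is symmetric and lower semicontinuous, with $q(0)>0$. Normal densities and uniform densities on open balls centred at $0$ qualify. Such a chain is ergodic.

A path is now a finite sequence with $q(x_{i+1}-x_i)>0$ for each $i$. Define $d(x)$ by (7), and put $D=\sup_{U(x)>0}d(x)$.

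**Corollary 11.** *Let $q$ be as above. Suppose that $U$ is continuous, that $U(x)\to\infty$ as $|x|\to\infty$, and that (N) holds.*

*(a) Suppose that $\sum_te^{-d\beta_t}=\infty$ for some $d>D$, or for all $d$ if $D=\infty$. Then $U(X_t)\to0$ in probability from every starting point.*

*(b) If $\sum_te^{-d\beta_t}<\infty$ for some $d<D$, then annealing fails.*

*In particular, the schedule $\beta_t=c\log(t+2)$ succeeds if $cD<1$ and fails if $cD>1$.*

**Proof.** (a) First let $\mu_0\ll m$. If $D=\infty$, use Theorem 3. Otherwise choose $d_1$ with $D<d_1<d$. By Theorem 10, it suffices to show that every $b>0$ is $d_1$-escapable.

Each $x$ with $U(x)\le b$ is the start of a path $x_0,\dots,x_k$, possibly with $k=0$, that lies in $\{U<b+d_1\}$ and has $U(x_k)<b$. Choose open balls $B_i$ about the $x_i$, with a common radius so small that

- $U<b+d_1$ on every $B_i$;
- $U\le b-\epsilon_x$ on $B_k$, for some $\epsilon_x>0$;
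- $q(v-u)$ is bounded away from $0$ for $u\in B_i$ and $v\in B_{i+1}$.

Let $\xi_i$ be independent and uniform on $B_i$. We have

$$\varphi(\xi_0)^2\le(k+1)\Big(\varphi(\xi_k)^2+\sum_{i<k}(\varphi(\xi_i)-\varphi(\xi_{i+1}))^2\Big).$$

Taking expectations gives

$$\int_{B_0}\varphi^2dm\le C_x\Big(\int_{U\le b-\epsilon_x}\varphi^2dm+\mathcal D_{b+d_1}(\varphi)\Big).$$

Finitely many of the balls $B_0$ cover the compact set $\{U\le b\}$. They also cover $\{U\le b+\epsilon\}$ for small $\epsilon$. Adding the corresponding inequalities proves (8) with $\theta=1$.

Now start from a point $x$, and take $d>0$ for which the series diverges. While the chain remains at $x$, it moves at step $t$ with probability at least

$$e^{-d\beta_t}\int_{U(y)\le U(x)+d}q(y-x)\,dy .$$

The integral is positive, so the chain moves eventually. Given the time of its first move, its new position has an absolutely continuous law, and the previous case applies.

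(b) Choose $x$ with $d(x)>d$, and let $h=U(x)+d(x)$. Let $A$ be the set of points joined to $x$ by paths inside $\{U<h\}$. Then $A$ is open, it is separated from $\{U<h\}\setminus A$, and $U\ge U(x)$ on $A$. So $A$ is a cup of depth $d(x)$, and Theorem 10(b) applies. ∎

**Remark.** In contrast with Theorem 8, the corollary leaves the critical case $cD=1$ undecided.

## 6. Examples.

### 6.1. A landscape with no spectral gap.

Let $\mathcal X=\mathbf Z$, let $Q$ be simple random walk, and let $U(x)=\log(1+|x|)$. Then $Z(\beta)<\infty$ for $\beta>1$, and $d(x)=0$ for all $x\ne0$.

For every $\beta>1$, the indicator of $[j,\infty)$ has Dirichlet form of order $j^{-\beta}$ and variance of order $j^{1-\beta}$. So the spectral gap is zero at every temperature, and no bound of the Holley–Stroock or Ingrassia type can hold. Nevertheless, Corollary 9 shows that $\mathbf P(X_t=0)\to1$ for every schedule.

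### 6.2. Annealing on a Hilbert space.

Let $m$ be a centred Gaussian measure on a separable Hilbert space. From $x$, propose $\lambda x+\sqrt{1-\lambda^2}\,\xi$, where $\xi\sim m$ and $0<\lambda<1$ (see Cotter, Roberts, Stuart and White, 2013).

This proposal is reversible with respect to $m$. It is ergodic, since it acts on the $j$th Wiener chaos as multiplication by $\lambda^j$. Condition (N) holds because $m$ is finite.

Take $X_0\sim m$ and $\beta_t=\log\log(t+3)$. Theorem 3 shows that $U(X_t)$ converges in probability to the essential infimum of $U$, for every real measurable $U$ that is bounded below. No continuity is required, and the infimum need not be attained.

### 6.3. Failure without local minima.

We show that the discreteness assumption in Theorem 8 cannot be dropped. Let $\beta_t=\log(t+2)$. The states are $o$ and $u_j,v_j$ for $j\ge1$, with

$$U(o)=0,\qquad U(u_j)=1+2^{-j},\qquad U(v_j)=2+2^{-j},$$

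$$m(o)=1,\qquad m(u_j)=2^{-j},\qquad m(v_j)=16^{-j}.$$

For the moment leave $o$ isolated. Set $Q(v_j,u_j)=Q(v_j,u_{j+1})=\frac14$, define the reverse probabilities by reversibility, and let the proposal hold otherwise. Every holding probability is at least $\frac12$. Start the chain at $u_1$.

The move $u_{j+1}\to v_j$ climbs by $1+2^{-j-1}$. So the probability that it ever occurs is at most

$$2^{j-1}16^{-j}\sum_{t\ge0}(t+2)^{-1-2^{-j-1}}\le4^{-j}.$$

The event $G$ that none of these moves ever occurs therefore has probability at least $\frac23$.

The move $u_j\to v_j$ climbs by exactly $1$, and $\sum_t(t+2)^{-1}=\infty$. By the conditional Borel–Cantelli lemma, the chain almost surely does not remain in $\{u_j,v_j\}$ forever. Hence on $G$ the total number $N_x$ of visits to each state $x$ is almost surely finite. By dominated convergence we can choose $\epsilon_x\in(0,\frac14)$ such that

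$$\sum_{x\ne o}\mathbf E\big[\min(1,2\epsilon_xN_x);\,G\big]\le\tfrac13 .$$

Now add the proposals $Q(x,o)=\epsilon_x$ and $Q(o,x)=m(x)\epsilon_x$, taking their mass from the holding probabilities. The new proposal is reversible and irreducible.

We may realize the new chain by following the old one, and converting each proposal to hold at $x$ into a jump to $o$, independently with probability at most $2\epsilon_x$. With probability at least $\frac13$, the event $G$ occurs and no conversion is ever made. In that case $U(X_t)>1$ for all $t$.

Thus annealing fails, although $m$ is finite, $U$ is bounded, and every other state is adjacent to the global minimum, so that there are no cups. By Theorem 3, the slower schedule $\beta_t=\frac25\log(t+2)$ succeeds on the same landscape.
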